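\documentclass[a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\nW}[1]{\left\|#1\right\|_{W}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\title{Keeping the Sign: an Order Barrier and Sharp Round-off Growth\\
for Linear Lattice Schemes for the Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certified bound on the round-off error of the centered scheme for the 1D wave equation rests on the nonnegativity of its discrete fundamental solution. We determine how far this property extends. Consider a consistent, zero-stable, linear scheme with constant coefficients on a lattice, explicit or implicit, with any number of time levels. We prove that nonnegativity limits its order to two in dimension one (exact schemes aside), to two in dimension two, and to one in dimension three, and that it is impossible in higher dimensions. Each limit is attained. This is the analog of Godunov's theorem for the wave equation. Among leapfrog schemes with constant symmetric weights in dimension at least two, only the five-point scheme at its CFL limit has the property. In dimension three, no explicit leapfrog scheme with bounded stencils and pointwise second-order consistency has it, whatever the mesh. Finally, for strongly stable lattice schemes that are nondissipative or uniformly dissipative, we find the exact order of growth of the worst-case amplification of round-off errors. In dimension three, it is $k^{5/2}$ after $k$ steps without dissipation, and it is quadratic if and only if the order of the scheme is odd.
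\end{abstract}

\noindent\textbf{Key-words:} Acoustic wave equation, Discrete fundamental solution, Order barrier, Rounding error analysis

\section{Introduction}
\label{sec:intro}

A program that simulates a wave may commit a rounding error at every grid point and at every time step. By linearity, the error on its output is the convolution of these local errors with the discrete fundamental solution of the numerical scheme. To guarantee the output, one must therefore understand this fundamental solution.

Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis~\cite{BCFMMW} gave such a guarantee for a C~program implementing the centered second-order scheme in one space dimension. Their bound on the round-off error is $78\cdot2^{-53}(k+1)(k+2)$ after $k$ steps. It comes from an unexpected fact: the fundamental solution is nonnegative, by an inequality of Askey and Gasper~\cite{AG}. They warn that other schemes may lack this property. They also name higher orders and higher dimensions as the next goals, together with a proof that stable schemes behave well in floating-point arithmetic.

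Let us call a scheme \emph{positive} when its fundamental solution is nonnegative. Equivalently, a larger source always produces a larger solution, as it does for the wave equation itself in dimensions one to three. The search for positive schemes is as old as the CFL condition. Friedrichs and Lewy asked about one scheme in dimension two, and Szeg\H{o} proved it positive~\cite{Sze}. The corresponding question of Lewy in dimension three was settled by Scott and Sokal~\cite{SS}. These results provide examples, but they do not say what accuracy is compatible with positivity. For the transport equation, the answer is Godunov's theorem~\cite{God}: a monotone linear scheme is exact or of order one. Its proof inspects a single time step. It does not apply here, since the update formula of a positive wave scheme has negative coefficients, and indeed the scheme of~\cite{BCFMMW} is of order two.

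In this article, we find the barrier for the wave equation. For consistent and zero-stable linear schemes with constant coefficients on a lattice, it reads as follows.
\begin{center}
\begin{tabular}{l|cccc}
space dimension $d$ & 1 & 2 & 3 & $\geq4$\\ \hline
highest order of a positive scheme & 2 (or exact) & 2 & 1 & no positive scheme
\end{tabular}
\end{center}
Thus the scheme of~\cite{BCFMMW} and the scheme of Lewy both have the best possible order. The proof magnifies the wave front until only the leading term of the truncation error is visible, and then decides which limit profiles can be nonnegative.

We then consider leapfrog schemes, which are the most common in practice. With constant symmetric weights and $d\geq2$, the only positive one is the five-point scheme run exactly at its CFL limit. The obstruction is topological: positivity forces the group velocity to be a covering map. For $d\geq3$, we also rule out positive explicit leapfrog schemes with variable weights on arbitrary meshes, provided that their stencils are bounded and second-order consistent at each node.

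Hence the argument of~\cite{BCFMMW} does not scale to high orders or to accurate three-dimensional schemes, and it remains to know whether its conclusion does. For a strongly stable lattice scheme of order~$m$, with dissipation of uniform order~$q$ ($q=\infty$ when there is none), we prove that local errors are amplified in the worst case by a factor of exact order
\[
k^{1+\max(1,\gamma)},\qquad \gamma=\frac d2-\frac{d+m-2}{2q}.
\]
In this class, the quadratic bound survives at all orders for $d\leq2$, precisely at odd orders for $d=3$, and never for $d\geq4$. All our proofs are pen-and-paper proofs.

Section~\ref{sec:schemes} defines the schemes and recalls three positive ones. The order barrier is proved in Section~\ref{sec:barrier}. Section~\ref{sec:leapfrog} deals with leapfrog schemes, and Section~\ref{sec:round} with round-off errors. Section~\ref{sec:discussion} relates the results to earlier work and states their limits.

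\section{Numerical Schemes for the Wave Equation}
\label{sec:schemes}

We choose units in which the propagation velocity and the time step are both equal to~1. The grid is a lattice $\Lambda\subset\R^d$ of full rank; a cubic grid with Courant number $\mathrm{CN}$ is $\Lambda=\mathrm{CN}^{-1}\Z^d$. We write $\Lambda^*$ for the set of $\xi$ such that $\xi\cdot\Lambda\subset2\pi\Z$. The Fourier transform $\hat f(\xi)\eqdef\sum_xf_xe^{i\xi\cdot x}$ is defined on the torus $\T\eqdef\R^d/\Lambda^*$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants that may depend on the scheme.

\subsection{Continuous Equation}
\label{sec:continuous}

We consider $\partial_t^2p-\nabla^2p=f$ on the whole space. Its fundamental solution $G_t$ has Fourier transform $\sin(t|\xi|)/|\xi|$. For $d\leq3$, it is a positive measure of mass~$t$. For $d=2$, its density is $(2\pi)^{-1}(t^2-|x|^2)^{-1/2}$ on the disk $|x|<t$.

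\subsection{Discrete Equations}

A \emph{scheme} is a relation
\begin{equation}
\label{eq:scheme}
\sum_{j\geq0}\sum_{z\in\Lambda}a_z^j\,p_{x-z}^{k-j}=\sum_{j\geq0}\sum_{z\in\Lambda}b_z^j\,f_{x-z}^{k-j}
\end{equation}
with finitely many nonzero real coefficients, such that $\hat a^0$ does not vanish on~$\T$. It is \emph{explicit} when $\hat a^0=1$. Multistage methods, staggered grids, and finite elements on periodic meshes are brought to this form by Cramer's rule, once an input and an output unknown are selected. The symbols of the scheme are
\[
A(s,y)\eqdef\sum_{j,z}a_z^je^{-js+y\cdot z},\qquad B(s,y)\eqdef\sum_{j,z}b_z^je^{-js+y\cdot z}.
\]

The \emph{fundamental solution} $\lambda_x^k$ is the response to a unit source at $k=0$, $x=0$ that vanishes for $k<0$ and is summable in~$x$. Each $\hat\lambda^k$ is a trigonometric polynomial divided by a power of~$\hat a^0$. Therefore, for $|\re y|$ small and $\re s$ large,
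\begin{equation}
\label{eq:gf}
\sum_{k\geq0}e^{-ks}\sum_{x\in\Lambda}\lambda_x^ke^{y\cdot x}=\frac{B(s,y)}{A(s,y)}.
\end{equation}
The scheme is \emph{positive} when $\lambda_x^k\geq0$ for all $k$ and~$x$.

\subsection{Consistency and Order}

The scheme is \emph{consistent} when, for some integer $\ell\geq0$, the lowest-degree homogeneous parts of $A$ and $B$ at the origin are $s^\ell(s^2-y\cdot y)$ and $s^\ell$. The usual case is $\ell=0$; other values allow for the stationary modes of first-order formulations. The scheme is \emph{zero-stable} when $A(s,0)\neq0$ for all real $s>0$. This is weaker than the usual root condition.

The \emph{order} of a consistent scheme is the largest $m\in\{1,2,\dots,\infty\}$ such that
\[
A(r,r\omega)=O(r^{\ell+m+2})\quad\text{as }r\to0,\quad\text{for every unit vector }\omega\in\R^d.
\]
It measures the truncation error on exact plane waves. We do not ask for an accurate treatment of the source, which only makes the barrier stronger. A scheme of infinite order is called \emph{exact}.

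\begin{lemma}
\label{lm:factor}
A consistent scheme with $d\geq2$ has finite order. In any dimension, if the order $m$ is finite, then
\begin{equation}
\label{eq:factor}
A(s,y)=(s^2-y\cdot y)D(s,y)+E(s,y)+O\big(|(s,y)|^{\ell+m+3}\big),
\end{equation}
where $D$ is a real polynomial with lowest-degree part $s^\ell$, and $E$ is a real homogeneous polynomial of degree $\ell+m+2$ such that $E(1,\omega)\neq0$ for some unit vector~$\omega$.
\end{lemma}

\begin{proof}
If $d\geq2$, we can choose $\omega$ so that the exponents $\omega\cdot z-j$ are distinct on the support of~$a$. Then $r\mapsto A(r,r\omega)$ is a nonzero analytic function, and $m$ is finite.

A homogeneous part of $A$ of degree less than $\ell+m+2$ vanishes at all points $(1,\omega)$, hence at all points $(\pm|y|,y)$. Divide it by $s^2-y\cdot y$ as a polynomial in~$s$. The remainder is affine in $s$ and has two roots for every real $y\neq0$, so it is zero. We take for $E$ the homogeneous part of degree $\ell+m+2$.
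\end{proof}

\subsection{Three Positive Schemes}
\label{sec:examples}

A \emph{leapfrog scheme} is given by
\begin{equation}
\label{eq:leapfrog}
p^k+p^{k-2}=2\,\mu*p^{k-1}+f^k,\qquad
\mu_{-x}=\mu_x,\quad\sum_x\mu_x=1,\quad\sum_x\mu_x\,xx^T=I.
\end{equation}
The function $P\eqdef\hat\mu$ is a real trigonometric polynomial or, in the implicit case, a quotient of two real even ones with nonvanishing denominator. After clearing the denominator, this is a consistent zero-stable scheme, and its order is at least~2 by symmetry. Its fundamental solution is $\hat\lambda^k=U_k(P)$, where $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ is the Chebyshev polynomial of the second kind.

The following three schemes are known to be positive.
\begin{itemize}
\item For $d=1$, the centered scheme of~\cite{BCFMMW} has $P(\xi)=a\cos(\xi/\sqrt a)+1-a$, with $a=\mathrm{CN}^2\in\,]0,1[$. Its order is~2.
\item For $d=2$, the \emph{critical five-point scheme} has
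\begin{equation}
\label{eq:five}
P(\xi)=a\cos(\xi\cdot u)+(1-a)\cos(\xi\cdot v),\qquad0<a<1.
\end{equation}
The last condition of Equation~(\ref{eq:leapfrog}) says that $\sqrt a\,u$ and $\sqrt{1-a}\,v$ are orthonormal. So this is the usual scheme on a rectangular grid, at its CFL limit. Its fundamental solution is the creation rate for domino tilings of the Aztec diamond~\cite{CEP}. Appendix~\ref{sec:su2} recalls a short proof that covers these first two examples.
\item For $d=3$, let $v_1,\dots,v_4$ be the four vectors $\sqrt3(\pm1,\pm1,\pm1)$ with an even number of minus signs, and let $w_j=e^{-s+y\cdot v_j}$. \emph{Lewy's scheme}, on the lattice generated by the~$v_j$, has $B=1$ and
\[
A=\frac16\sum_{1\leq i<j\leq4}(1-w_i)(1-w_j).
\]
It is explicit and zero-stable. It is consistent because $\sum v_j=0$ and $\sum(y\cdot v_j)^2=12\,y\cdot y$. It is positive because $1/A$ has nonnegative Taylor coefficients in $w_1,\dots,w_4$, by~\cite[Corollary~1.6]{SS}.
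\end{itemize}

\section{Proof of the Order Barrier}
\label{sec:barrier}

We say that a function on an open subset of $\R^n$ is a \emph{positive transform} when it is finite and equal there to $\eta\mapsto\int e^{\eta\cdot u}\,d\nu(u)$ for some positive measure $\nu$ on~$\R^n$. We use two classical facts. First, the function determines~$\nu$. Second, a finite pointwise limit of positive transforms on an open set is a positive transform. Indeed, bounds at the vertices of a small cube centered at $\eta$ make the measures $e^{\eta\cdot u}d\nu_j(u)$ bounded and tight, so any vague limit of the $\nu_j$ has the required transform.

We first extract from a positive scheme a positive transform of one variable, which describes its front. We then show that few functions of that shape are positive transforms.

\subsection{Profile of the Wave Front}

\begin{lemma}
\label{lm:front}
Consider a consistent zero-stable scheme of finite order~$m$, such that $\lambda^k\geq0$ for all $k\geq k_0$. Let $\omega$ be a unit vector and $c\eqdef-E(1,\omega)/2$. Then
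\[
\eta\mapsto\eta^{(d-3)/2}\exp(c\,\eta^{m+1})
\]
is a positive transform on $]0,+\infty[$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the open set of all $(\sigma,\eta,\zeta)\in\R\times\,]0,+\infty[\,\times\,\omega^\perp$ such that
\[
\Phi(\sigma,\eta,\zeta)\eqdef2\eta\sigma-|\zeta|^2-2c\,\eta^{m+2}>0.
\]
Fix a point of $\mathcal D$. For small $\eps>0$, let
\[
s_\eps=\eps\eta+\eps^{m+1}\sigma,\qquad y_\eps=\eps\eta\,\omega+\eps^{(m+2)/2}\zeta.
\]
We have $s_\eps^2-|y_\eps|^2=\eps^{m+2}(2\eta\sigma-|\zeta|^2+o(1))$. Equation~(\ref{eq:factor}) and consistency give
\begin{equation}
\label{eq:zoom}
A(s_\eps,y_\eps)=(\eps\eta)^\ell\eps^{m+2}(\Phi+o(1)),\qquad
B(s_\eps,y_\eps)=(\eps\eta)^\ell(1+o(1)).
\end{equation}

We claim that Equation~(\ref{eq:gf}) holds at $(s_\eps,y_\eps)$ for small~$\eps$. For real $s>0$ and real $y$ with $|y|^2\leq\frac{\ell+2}{\ell+1}s^2$, the derivative of $s^\ell(s^2-|y|^2)$ with respect to $s$ is at least $s^{\ell+1}$. So there exists $s_0>0$ such that $\partial_sA>0$ in the part $s\leq s_0$ of that region. Since $|y_\eps|/s_\eps\to1$ and $A(s_\eps,y_\eps)>0$, the function $A(\cdot,y_\eps)$ has no zero in $[s_\eps,s_0]$. Moreover, $A(\cdot,0)$ is a polynomial in $T=e^{-s}$ with no zero in $[0,e^{-s_0}]$, by zero-stability and because $\hat a^0(0)\neq0$. The same then holds for $A(\cdot,y_\eps)$. Thus the rational function $(B/A)(\cdot,y_\eps)$ has no pole for $T\in[0,e^{-s_\eps}]$. Its Taylor coefficients of index at least $k_0$ are nonnegative. By Pringsheim's theorem, the radius of convergence of such a series, if finite, is a singular point. So this radius exceeds $e^{-s_\eps}$, which proves the claim.

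The terms with $k<k_0$ stay bounded as $\eps\to0$. Writing $x^\perp$ for the projection of $x$ on $\omega^\perp$, we deduce from Equation~(\ref{eq:zoom}) that
\[
\eps^{m+2}\sum_{k\geq k_0}\sum_x\lambda_x^k
\exp\Big(-\sigma\,\eps^{m+1}k+\eta\,\eps(\omega\cdot x-k)+\zeta\cdot\eps^{(m+2)/2}x^\perp\Big)\longrightarrow\frac1\Phi.
\]
The left-hand side is the transform of a positive measure that depends only on~$\eps$. Hence there is a positive measure $\nu$ such that $1/\Phi=\int e^{-\sigma t+\eta u+\zeta\cdot w}\,d\nu(t,u,w)$ on~$\mathcal D$.

Fix $\eta>0$, and let $\nu_\eta$ be the marginal of $e^{\eta u}\nu$ in the variables $(t,w)$. Its transform is $1/\Phi(\cdot,\eta,\cdot)$. Integrating in $w$ and then in~$t$ shows that the density
\[
\frac1{2\eta}\Big(\frac\eta{2\pi t}\Big)^{(d-1)/2}\exp\Big(c\,t\,\eta^{m+1}-\frac{\eta|w|^2}{2t}\Big),\qquad t>0,
\]
has the same transform. So this is the density of~$\nu_\eta$. For a small ball $V$ centered at $(t,w)=(1,0)$, the function $\eta\mapsto\nu_\eta(V)/|V|$ is a positive transform by construction. We conclude by shrinking $V$ to its center.
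\end{proof}

\subsection{Admissible Profiles}

\begin{lemma}
\label{lm:profile}
Let $n\geq2$ be an integer, and let $\beta$ and $c\neq0$ be real numbers. If $\varphi(\eta)=\eta^\beta\exp(c\,\eta^n)$ is a positive transform on $]0,+\infty[$, then $\beta\leq0$, $c>0$, and $n\leq3$. If moreover $\beta=0$, then $n=2$.
\end{lemma}

\begin{proof}
The derivatives of $\log\varphi$ at $\eta$ are the cumulants of the probability measure $e^{\eta u}d\nu(u)/\varphi(\eta)$. Its variance $-\beta\eta^{-2}+c\,n(n-1)\eta^{n-2}$ is nonnegative. Letting $\eta\to0$ gives $\beta\leq0$, and letting $\eta\to\infty$ gives $c>0$.

By analytic continuation, the integral representation holds for $\re\eta>0$. So $|\varphi(re^{i\vartheta})|\leq\varphi(r\cos\vartheta)$ for $0\leq\vartheta<\pi/2$. Take logarithms, divide by $c\,r^n$, and let $r\to\infty$. We get $\cos n\vartheta\leq\cos^n\vartheta$, which extends to $\vartheta=\pi/2$ by continuity. If $n\geq4$, this fails at $\vartheta=2\pi/n$.

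If $\beta=0$ and $n=3$, the central moments of orders 2, 3, and 4 are $M_2=6c\eta$, $M_3=6c$, and $M_4=3M_2^2$. The Cauchy--Schwarz inequality $M_3^2\leq M_2M_4$ fails for small~$\eta$.
\end{proof}

\subsection{The Barrier}

\begin{theorem}
\label{th:barrier}
Consider a consistent zero-stable scheme of the form~(\ref{eq:scheme}), of order~$m$. If it is positive, or only if $\lambda^k\geq0$ for all large~$k$, then one of the following holds:
\[
d=1\text{ and }m\in\{1,2,\infty\};\qquad d=2\text{ and }m\leq2;\qquad d=3\text{ and }m=1.
\]
Explicit positive schemes exist with $(d,m)=(1,2)$, $(2,2)$, and $(3,1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:factor}, either $d=1$ and $m=\infty$, or $m$ is finite and $E(1,\omega)\neq0$ for some~$\omega$. In the second case, we apply Lemmas~\ref{lm:front} and~\ref{lm:profile} with $\beta=(d-3)/2$ and $n=m+1$. The examples are those of Section~\ref{sec:examples}.
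\end{proof}

Note that the case $(d,m)=(2,2)$ is borderline. Up to scaling, $\eta^{-1/2}e^{c\eta^3}$ is the transform of the square of the Airy function, which is nonnegative but has infinitely many zeros.

\section{Classification of Positive Leapfrog Schemes}
\label{sec:leapfrog}

Theorem~\ref{th:barrier} leaves room for positive leapfrog schemes in dimension two. To classify them, we look inside the light cone instead of at the front. Where $|P|\leq1$, we let $\theta\eqdef\arccos P$. The vector $\nabla\theta$ is the group velocity.

\subsection{Absence of Caustics}

\begin{lemma}
\label{lm:caustic}
Consider a leapfrog scheme with $d=2$ and $|P|\leq1$, such that $\lambda^k\geq0$ for infinitely many~$k$. At every point where $|P|<1$ and $|\nabla\theta|<1$,
\[
4\sin^2\theta\;|\det\Hess\theta|\geq1-|\nabla\theta|^2.
\]
\end{lemma}

\begin{proof}
Let $\xi_0$ be such a point, and let $\theta_0$, $v$, and $M$ be the value, the gradient, and the Hessian of $\theta$ there. Since $P$ is analytic and nonconstant, $\nabla\theta$ vanishes on no open set. By continuity, we may assume $v\neq0$. Fix $\tau>0$, let $n=k+1$, and define
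\[
J_n(\xi)\eqdef\sum_x\lambda_x^k\,e^{i\xi\cdot x}e^{-|x-nv|^2/(2\tau n)}
=\frac\tau{2\pi}\int_{\R^2}e^{-\tau|\zeta|^2/2-i\sqrt n\,v\cdot\zeta}\;\hat\lambda^k\Big(\xi+\frac\zeta{\sqrt n}\Big)\,d\zeta.
\]
When $\lambda^k\geq0$, we have $|J_n(\xi_0)|\leq J_n(0)$. We compute the limits of both sides. Since $|\hat\lambda^k|\leq n$, the region $|\zeta|>\log n$ is negligible. The expansions below are uniform for $|\zeta|\leq\log n$.

Near $\xi_0$, write $\hat\lambda^k=(e^{in\theta}-e^{-in\theta})/(2i\sin\theta)$ and
\[
n\theta(\xi_0+\zeta/\sqrt n)=n\theta_0+\sqrt n\,v\cdot\zeta+\tfrac12\zeta\cdot M\zeta+o(1).
\]
The contribution of $e^{-in\theta}$ tends to zero by the Riemann--Lebesgue lemma. That of $e^{in\theta}$ is a Gaussian integral. Therefore
\[
|J_n(\xi_0)|\longrightarrow\frac{\tau}{2\sin\theta_0\,|\det(\tau I-iM)|^{1/2}}.
\]

Near $0$, the function $\theta^2$ is analytic and even. So $\theta(\xi)=|\xi|+h(\xi)+O(|\xi|^5)$, where $h$ is continuous and homogeneous of degree~3. This gives
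\[
\hat\lambda^k(\zeta/\sqrt n)=\frac{\sqrt n}{|\zeta|}\sin(\sqrt n|\zeta|)+\frac{h(\zeta)}{|\zeta|}\cos(\sqrt n|\zeta|)+o(1).
\]
On the ray of direction~$\omega$, the second term produces the frequencies $\sqrt n(\pm1-v\cdot\omega)$, which are large since $|v|<1$. Its contribution tends to zero by the Riemann--Lebesgue lemma and dominated convergence. The first term is the Fourier transform of $G_n$ at $\zeta/\sqrt n$. From Section~\ref{sec:continuous}, we get
\[
J_n(0)=\int e^{-|x-nv|^2/(2\tau n)}\,dG_n(x)+o(1)\longrightarrow\frac\tau{\sqrt{1-|v|^2}}.
\]
We compare the two limits, divide by~$\tau$, and let $\tau\to0$.
\end{proof}

\subsection{Rigidity on Lattices}

\begin{theorem}
\label{th:rigid}
A leapfrog scheme~(\ref{eq:leapfrog}) with $d\geq2$, explicit or implicit, is positive if and only if $d=2$ and it is a critical five-point scheme~(\ref{eq:five}), for some $u,v\in\Lambda$.
\end{theorem}

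\begin{proof}
Sufficiency is proved in Appendix~\ref{sec:su2}. Conversely, let the scheme be positive. Theorem~\ref{th:barrier} gives $d=2$. As $\lambda^1=2\mu$, the weights form a probability distribution, and $|P|\leq1$. Let $S$ be its support. We replace $\Lambda$ by the lattice generated by~$S$.

Then $P=1$ only at $0\in\T$. Similarly, $P=-1$ at no more than one point $\xi_-$, and then $P(\xi_-+\xi)=-P(\xi)$. Since $P(\xi)=1-|\xi|^2/2+O(|\xi|^4)$, the function $|\nabla\theta|^2=|\nabla P|^2/(1-P^2)$ extends continuously by the value~1 at these points. Let
\[
\Omega\eqdef\{\xi\in\T:\ |P(\xi)|<1\text{ and }|\nabla\theta(\xi)|<1\}.
\]
By this continuity, $\nabla\theta$ is a proper map from $\Omega$ to the open unit disk. By Lemma~\ref{lm:caustic}, it is a local diffeomorphism. So it is a covering map on each component of~$\Omega$, and every component is homeomorphic to a disk.

We now describe $\Omega$. Let $|P(\xi)|<1$ and let $e$ be a unit vector. Differentiating $\cos\theta=P$ gives $\sin\theta\;e\cdot\nabla\theta=\sum_x\mu_x(e\cdot x)\sin(\xi\cdot x)$. Expanding the square, we obtain
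\begin{equation}
\label{eq:square}
\sum_x\mu_x\left|e^{i\xi\cdot x}-\cos\theta-i(e\cdot x)\sin\theta\right|^2=2\sin^2\theta\;(1-e\cdot\nabla\theta).
\end{equation}
Thus $|\nabla\theta|\leq1$. Call $e$ an \emph{exact direction} when $e\cdot x=\pm1$ for all $x\in S$. In that case $2\pi e\in\Lambda^*$, so the line $\R e$ projects onto a simple closed geodesic $\Gamma_e$ of~$\T$. It contains $0$ and $\xi_-=\pi e$.

If $\nabla\theta(\xi)=e$, every term on the left of Equation~(\ref{eq:square}) vanishes. Taking moduli shows that $e$ is exact. Then $e^{i\xi\cdot x}=e^{i\theta\,e\cdot x}$ on~$S$, so $\xi\in\Gamma_e$. Conversely, if $e$ is exact, $\xi\in\Gamma_e$, and $|P(\xi)|<1$, then the left-hand side vanishes for $e$ or for~$-e$, so $|\nabla\theta(\xi)|=1$.

If there is no exact direction, $\Omega$ is therefore a torus minus one or two points. If the only exact directions are $\pm e$, it is the annulus $\T\setminus\Gamma_e$. In both cases it is connected and is not a disk, which is a contradiction. Hence there are two independent exact directions, and $S$ has at most four points. These are the vertices $\pm u,\pm v$ of a parallelogram. All four belong to~$S$, since $S$ is symmetric and spans the plane.
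\end{proof}

In particular, the five-point scheme is not positive for any time step below its CFL limit. This is in contrast with dimension one, where every stable time step gives a positive scheme.

\subsection{Unstructured Meshes}
\label{sec:mesh}

In dimension three, giving up the lattice does not help. Let $X\subset\R^d$ be a nonempty countable set of nodes. Let $P=(P(x,y))_{x,y\in X}$ now denote a real matrix with finitely many nonzero entries in each row. The scheme $p^k+p^{k-2}=2Pp^{k-1}+f^k$ has fundamental solution $U_k(P)$. We assume that the stencils are bounded and second-order consistent: there is a constant $K$ such that $P(x,y)=0$ for $|y-x|>K$, and
\begin{equation}
\label{eq:cubic}
\sum_yP(x,y)g(y)=g(x)+\tfrac12\nabla^2g(x)
\end{equation}
for all nodes $x$ and all polynomials $g$ of degree at most~3. We assume neither symmetry of the weights nor regularity of the mesh.

The Fourier transform is no longer available, so we use spherical waves as test functions. For a node $y$ and a unit vector~$\omega$, the failure of $\omega$ to be an exact direction at $y$ is measured by
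\[
\kappa(y,\omega)\eqdef\sum_zP(y,z)\big((\omega\cdot(z-y))^2-1\big)^2=\sum_zP(y,z)(\omega\cdot(z-y))^4-1.
\]
We write $\omega(y)=y/|y|$, with an arbitrary value at~$0$, and $\nu[g]$ for the integral of $g(y)$ against a measure~$\nu$.

\begin{lemma}
\label{lm:mesh}
Under these assumptions, let $d=3$ and let all $U_k(P)$ have nonnegative entries. Then $\nu_t\eqdef U_{t-1}(P)(x,\cdot)/t$ is a probability measure for every integer $t\geq1$, and
\[
\frac1n\sum_{t=1}^{n-1}\nu_t\big[\kappa(y,\omega(y-x))\big]\longrightarrow0\quad\text{as }n\to\infty,\quad\text{uniformly in }x\in X.
\]
\end{lemma}

\begin{proof}
The matrix $P=U_1(P)/2$ is stochastic and $U_{t-1}(1)=t$. So $\nu_t$ is a probability measure, supported within distance $Kt$ of~$x$. We place $x$ at the origin; no constant below depends on~$x$.

Let $\psi$ be a smooth even function, $H(u)\eqdef\int_0^uv\,\psi(v)\,dv$, and
\[
W(t,y)\eqdef\frac{H(t+|y|)-H(t-|y|)}{2|y|}.
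\]
This is the mean of $H'(t+\omega\cdot y)$ over the unit sphere. Hence it is a smooth solution of the wave equation. It is odd in~$t$, with $W(1,0)=\psi(1)$ and $\partial_tW(0,y)=\psi(|y|)$. Let $w^t(y)=W(1-t/n,y/n)$. By Taylor's formula and Equation~(\ref{eq:cubic}),
\begin{gather*}
(w^{t+1}+w^{t-1}-2Pw^t)(y)=n^{-4}(T_yW)(1-t/n,y/n)+O(n^{-5}),\\
T_y\eqdef\frac1{12}\Big(\partial_t^4-\sum_zP(y,z)((z-y)\cdot\nabla)^4\Big).
\end{gather*}
The Chebyshev recurrence reads
\begin{equation}
\label{eq:bessel}
2t\,\nu_tP=(t+1)\nu_{t+1}+(t-1)\nu_{t-1}.
\end{equation}
So $\sum_{t=1}^{n-1}t\,\nu_t[w^{t+1}+w^{t-1}-2Pw^t]$ telescopes. As $w^n=0$, its value is $\psi(1)-n\,\nu_n[w^{n-1}]$. Expanding $w^{n-1}(y)=W(1/n,y/n)$ in its first argument gives
\begin{multline}
\label{eq:green}
n^2\Big(\psi(1)-\nu_n\big[\psi(|y|/n)\big]\Big)=\frac16\,\nu_n\big[\partial_t^3W(0,y/n)\big]\\
+\frac1n\sum_{t=1}^{n-1}\frac tn\,\nu_t\big[(T_yW)(1-t/n,y/n)\big]+O(1/n),
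\end{multline}
where the last constant depends on $\psi$ and~$K$.

First take $\psi(r)=(r^2-1)^2$. The right-hand side is bounded, so
\begin{equation}
\label{eq:thin}
\nu_n\big[(|y|-n)^2\big]\leq C\quad\text{for all }n.
\end{equation}
Thus, for any $\psi$, we may replace the argument $y/n$ by $(t/n)\,\omega(y)$ under each measure $\nu_t$ on the right of Equation~(\ref{eq:green}), at the cost of another $O(1/n)$.

Next take $\psi(r)=\eps^3\chi((|r|-1)/\eps)$ with $\eps$ small, where $\chi$ is smooth, supported in $]-1,1[$, and $\chi(u)=u^3$ near~$0$. The constants in this paragraph are independent of~$\eps$. Since $|\psi(r)|\leq C\eps(r-1)^2$ for $r\geq0$, Equation~(\ref{eq:thin}) shows that the left-hand side of Equation~(\ref{eq:green}) is $O(\eps)$. The function $H$ and its first three derivatives are $O(\eps)$, hence so is $\partial_t^3W(0,\omega)=H'''(1)$. The derivative $H^{(4)}$ is bounded, is supported within distance $\eps$ of $\pm1$, and satisfies $H^{(4)}(1)=6$. For $0<\tau<1$, the Leibniz rule gives
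\begin{equation}
\label{eq:main}
\tau\,(T_yW)(1-\tau,\tau\omega)=-\frac{\kappa(y,\omega)}{24}\big(6-H^{(4)}(1-2\tau)\big)+O(\eps\tau^{-4}).
\end{equation}
The left-hand side is also $O(1)$. To see this, subtract from $H$ its cubic Taylor polynomial at $1-\tau$. This changes $W$ by a polynomial of degree~2, which $T_y$ annihilates. The new derivatives $H^{(j)}$ are $O(\tau^{4-j})$ on $[1-2\tau,1]$, and they enter $T_yW$ with coefficients $O(\tau^{j-5})$.

We use Equation~(\ref{eq:main}) for $\eps^{1/5}\leq\tau\leq1-\eps^{1/5}$, where $H^{(4)}(1-2\tau)=0$, and the bound $O(1)$ elsewhere. Since $\kappa$ is nonnegative and bounded, the average in the statement lies between $0$ and $C\eps^{1/5}+C_\eps/n$. We let $n\to\infty$, and then $\eps\to0$.
\end{proof}

\begin{theorem}
\label{th:mesh}
Let $d\geq3$. On any countable set of nodes, if $P$ has bounded stencils and satisfies Equation~(\ref{eq:cubic}), then some $U_k(P)$ has a negative entry.
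\end{theorem}

\begin{proof}
Assume the contrary. Neither Lemma~\ref{lm:mesh} nor the argument below needs distinct nodes to have distinct positions. So we may keep only three coordinates and assume $d=3$.

Let $(Y_j)$ be the Markov chain with transition matrix~$P$, started at~$x$. Let $(S_j)$ be the simple random walk on~$\Z$, started at~$0$. By induction from Equation~(\ref{eq:bessel}), the law of $Y_j$ is $\sum_{t\geq1}\pi_j(t)\nu_t$, where
\[
\pi_j(t)=t\big(\Pr(S_j=t-1)-\Pr(S_j=t+1)\big)=\frac{2t^2}{j+1}\Pr(S_{j+1}=t).
\]
For $t\leq N\sqrt j$, this weight is $O(N^2/\sqrt j)$. The remaining weights have sum $O(N^{-2})$, as the fourth moment of $S_{j+1}$ is $O(j^2)$. We apply Lemma~\ref{lm:mesh}, let $j\to\infty$, and then let $N\to\infty$. It follows that the expectation of $\kappa(Y_j,\omega(Y_j-Y_0))$ tends to zero, uniformly in the starting node.

Let $\omega_i=\omega(Y_{4j}-Y_{ij})$ for $0\leq i\leq3$. By the Markov property, $\sum_i\kappa(Y_{4j},\omega_i)$ tends to zero in probability. This sum dominates the continuous function
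\[
g(\omega_0,\dots,\omega_3)\eqdef\min_{|z|\leq K}\sum_{i=0}^3\big((\omega_i\cdot z)^2-1\big)^2.
\]
By Equation~(\ref{eq:cubic}), $(Y_j)$ is a martingale with bounded increments of conditional covariance~$I$. The martingale central limit theorem shows that the four vectors $(Y_{(i+1)j}-Y_{ij})/\sqrt j$ converge in law to independent standard Gaussian vectors. So $(\omega_0,\dots,\omega_3)$ has an absolutely continuous limit law, under which $g=0$ almost surely.

But the zero set of $g$ has measure zero. Indeed, for linearly independent $\omega_0,\omega_1,\omega_2$, the equations $\omega_i\cdot z=\pm1$ leave eight nonzero vectors~$z$, and $\omega_3$ must then lie on one of finitely many circles. This is a contradiction.
\end{proof}

\section{Growth of the Round-off Error}
\label{sec:round}

We return to lattices, and we determine what becomes of the bound of~\cite{BCFMMW} without positivity.

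\subsection{Local and Global Round-off Errors}
\label{sec:local}

Suppose that, from step $0$ on, the computed values satisfy Equation~(\ref{eq:scheme}) with $f$ replaced by $f+\delta$. For an explicit scheme with $B=1$, the quantity $\delta_x^k$ is the local rounding error on $p_x^k$. The global error is $\Delta^k=\sum_{l=0}^k\lambda^l*\delta^{k-l}$. So the best constant in the inequality $|\Delta_x^k|\leq R_k\sup|\delta|$ is the \emph{amplification factor}
\[
R_k\eqdef\sum_{l=0}^k\|\lambda^l\|_1.
\]
For a leapfrog scheme, $\sum_x\lambda_x^l=l+1$. Hence $R_k\geq(k+1)(k+2)/2$, with equality for all $k$ exactly when the scheme is positive. This is the factor that appears in~\cite{BCFMMW}.

When sources are allowed, actual executions exhibit the factor~$R_k$. Consider an explicit \textsf{binary64} program with $B=1$ and rounding to nearest. Assume that it preserves the constant state $3/2$, as an update written with differences does, and that it adds the source last. Start from that state, and take $f_x^l=2^{-54}\operatorname{sign}\lambda_{-x}^{k-l}$. Every source term is rounded away, so the computed solution remains $3/2$. The exact discrete solution is $3/2+2^{-54}R_k$ at step $k$ and $x=0$.

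\subsection{Strong Stability}
\label{sec:strong}

Consider a consistent scheme of finite order $m$ with $\ell=0$. The \emph{amplification roots} at $\xi\in\T$ are the numbers $e^s$ such that $A(s,i\xi)=0$. The scheme is \emph{strongly stable} when the following holds. At $\xi=0$, all roots other than the double root~1 lie in the open unit disk. At $\xi\neq0$, all roots lie in the closed unit disk, and those on the circle are simple.

Write $\xi=r\omega$ with $|\omega|=1$. We apply the implicit function theorem to $r^{-2}A(r\sigma,ir\omega)=\sigma^2+1+O(r)$, and we use Equation~(\ref{eq:factor}). The two roots close to~1 are given by
\begin{equation}
\label{eq:roots}
s_\pm(\xi)=\pm i\big(r+r^{m+1}\beta_\pm(r,\omega)\big),\qquad\beta_\pm(0,\omega)=-\tfrac12i^mE(\pm1,\omega),
\end{equation}
where $\beta_\pm$ is analytic near $r=0$.

A strongly stable scheme has \emph{dissipation of order} $q<\infty$ when no root has modulus~1 for $\xi\neq0$, and $-\re s_\pm(\xi)\asymp|\xi|^q$ near~$0$. It is \emph{nondissipative}, and we set $q=\infty$, when $\re s_\pm=0$ near~$0$. In the rest of this section, the scheme is of one of these two kinds. Equation~(\ref{eq:roots}) shows that
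\begin{equation}
\label{eq:parity}
q=m+1\ \text{ if $m$ is odd},\qquad q\geq m+2\ \text{ if $m$ is even}.
\end{equation}
We let $\gamma\eqdef\frac d2-\frac{d+m-2}{2q}$, which is $d/2$ when $q=\infty$.

For instance, a leapfrog scheme with $|P|<1$ on $\T\setminus\{0\}$ is strongly stable and nondissipative. Let $m_0$ be its order. Let $F$ be a real even trigonometric polynomial with $0<F<1$ on $\T\setminus\{0\}$ and $1-F\asymp|\xi|^q$ near~$0$. The filtered scheme with roots $Fe^{\pm i\theta}$ has dissipation of order $q$, and its order is $\min(m_0,q-1)$.

By Equation~(\ref{eq:gf}), $\hat\lambda^k(\xi)$ is the integral of $(2\pi i)^{-1}e^{ks}(B/A)(s,i\xi)$ along a vertical segment of length $2\pi$ far to the right. For $\xi$ in a small complex neighborhood of~$0$, we move the segment slightly to the left of the imaginary axis. We get
\begin{equation}
\label{eq:residue}
\hat\lambda^k(\xi)=\frac1{2\pi i}\oint\frac{B(s,i\xi)}{A(s,i\xi)}\,e^{ks}\,ds+O(e^{-c_0k}),
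\end{equation}
where the contour is a small circle around~$0$ and $c_0>0$. The remainder is analytic in~$\xi$, so its derivatives are exponentially small too. We omit it from now on. At $\xi=0$, the integral is $k+O(1)$. For small real $\xi\neq0$, it is
\begin{equation}
\label{eq:modes}
\sum_\pm\frac{\alpha_\pm(r,\omega)}r\,e^{ks_\pm(\xi)},\qquad\alpha_\pm\text{ analytic},\quad\alpha_\pm(0,\omega)=\pm\frac1{2i}.
\end{equation}
We fix $r_0\leq1$ so that these formulas hold on the ball $|\xi|\leq4r_0$, and so that this ball embeds in~$\T$.

\subsection{Upper Bound}

We write $\nW g$ for the $\ell^1$ norm of the Fourier coefficients of~$g$.

\begin{lemma}
\label{lm:wiener}
Let $g$ be smooth on $\T$, with $|\partial^\alpha g|\leq ML^{|\alpha|}$ for $|\alpha|\leq2d$, where $L\geq1$.
\begin{enumerate}
\item If the support of $g$ has measure at most $V$, then $\nW g\lesssim M(VL^d)^{1/2}$.
\item If $g$ is supported in $\rho/2\leq|\xi|\leq2\rho$, with $\rho\leq r_0$ and $1/\rho\leq L\leq2k$, then
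\[
\nW{e^{\pm ik|\xi|}g}\lesssim M(\rho^dk^{d-1}L)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from Parseval's identity and the Cauchy--Schwarz inequality with the weight $(1+|x|/L)^d$. For the second one, note that
\[
(\nabla^2+k^2)(e^{\pm ikr}g)=e^{\pm ikr}\Big(\pm2ik\,\partial_rg\pm ik\frac{d-1}rg+\nabla^2g\Big).
\]
Applying this operator $d$ times gives a function bounded by $CM(kL)^d$. On Fourier coefficients, the operator multiplies by $k^2-|x|^2$, whose modulus is at least $k\,\big||x|-k\big|$. Thus the coefficients, weighted by $(1+\big||x|-k\big|/L)^d$, have $\ell^2$ norm $O(M\rho^{d/2})$. The inverse square of this weight has sum $O(k^{d-1}L)$ over~$\Lambda$. We conclude by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lm:upper}
For $k\geq1$, we have $\|\lambda^k\|_1\lesssim k+k^\gamma$.
\end{lemma}

\begin{proof}
We may assume $k$ large. Let $\chi$ be smooth, equal to 1 for $|\xi|\leq1$ and to 0 for $|\xi|\geq2$. For dyadic $\rho=2^{-j}r_0$, let $\chi_\rho=\chi(\cdot/\rho)$ and $\psi_\rho=\chi_\rho-\chi_{\rho/2}$. If $\rho_k$ is the largest dyadic value below $1/k$, then
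\[
1=(1-\chi_{r_0})+\chi_{\rho_k}+\sum_{1/k\leq\rho\leq r_0}\psi_\rho.
\]

\emph{High frequencies.} For large $k$, the sequence $\hat\lambda^k(\xi)$ is generated by the powers of a companion matrix that is smooth in~$\xi$. On the support of $1-\chi_{r_0}$, these powers are uniformly bounded, since the unimodular eigenvalues are simple. By the Leibniz rule, $\partial^\alpha\hat\lambda^k=O(k^{|\alpha|})$ there. Lemma~\ref{lm:wiener} bounds this part by $O(k^{d/2})$, which is $O(k^\gamma)$ when $q=\infty$. When $q<\infty$, the powers decay exponentially, and so does this part.

\emph{Low frequencies.} For complex $\xi$ with $|\xi|\leq4/k$, we can use the circle $|s|=8/k$ in Equation~(\ref{eq:residue}). There $|A|\gtrsim k^{-2}$, so $\hat\lambda^k=O(k)$. Cauchy's estimates and Lemma~\ref{lm:wiener}, with $L=k$ and $V\asymp k^{-d}$, give $\nW{\chi_{\rho_k}\hat\lambda^k}\lesssim k$.

\emph{Intermediate frequencies.} By Equation~(\ref{eq:modes}), $\psi_\rho\hat\lambda^k=\sum_\pm e^{\pm ikr}g_\pm$, with
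\[
g_\pm=\psi_\rho\,\frac{\alpha_\pm}r\exp(\pm ikr^{m+1}\beta_\pm).
\]
Derivatives of order $j$ of the exponent are $O(k\rho^{m+1-j})$. So Lemma~\ref{lm:wiener} applies with $L=1/\rho+k\rho^m$ and $M\asymp\rho^{-1}e^{-c_1k\rho^q}$, where $c_1>0$ and the exponential is absent when $q=\infty$. We obtain
\begin{equation}
\label{eq:dyadic}
\nW{\psi_\rho\hat\lambda^k}\lesssim\Big(k^{(d-1)/2}\rho^{(d-3)/2}+k^{d/2}\rho^{(d+m-2)/2}\Big)e^{-c_1k\rho^q}.
\end{equation}
The second terms have sum $O(k^\gamma)$ over dyadic~$\rho$, except for $d=m=1$, where the sum is $O(\sqrt k\log k)$. If $d\leq2$, the first terms have sum $O(k)$, and we are done.

Let $d\geq3$ and $\rho_*=k^{-1/(m+1)}$. For $\rho\geq\rho_*$, the first term is at most the second one. If $d\geq4$, the first terms with $\rho<\rho_*$ have sum $O(k^{d/2}\rho_*^{(d+m-2)/2})$. This is $O(k^\gamma)$ since $q\geq m+1$.

For $d=3$ and $\rho<\rho_*$, Equation~(\ref{eq:dyadic}) would lose a logarithm, so we subtract the continuous solution. Replacing $\hat\lambda^k$ by $\hat\lambda^k-\sin(kr)/r$ replaces $g_\pm$ by $g_\pm\mp\psi_\rho/(2ir)$. We can now take $L=1/\rho$ and $M\asymp\rho^{-1}(\rho+k\rho^{m+1})$. The resulting bounds $O(k(\rho+k\rho^{m+1}))$ have sum $O(k)$. The subtracted terms telescope into a difference of two functions $\chi_\rho\sin(kr)/r$. Up to a constant, the Fourier coefficients of such a function are the values on $\Lambda$ of the convolution of $G_k$ with $\rho^3\check\chi(\rho\,\cdot)$, where $\check\chi$ is a Schwartz function. That kernel has a bounded absolute sum on every translate of~$\Lambda$, and $G_k$ is a positive measure of mass~$k$. So these terms are $O(k)$ too.
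\end{proof}

\subsection{Lower Bound}

\begin{lemma}
\label{lm:lower}
For large $k$, we have $\|\lambda^k\|_1\gtrsim k+k^\gamma$.
\end{lemma}

\begin{proof}
We have $\|\lambda^k\|_1\geq|\hat\lambda^k(0)|=k+O(1)$. As $\gamma\leq d/2$, we may assume $d\geq3$. The two functions $\omega\mapsto E(\pm1,\omega)$ are analytic and not identically zero on the sphere. We choose the first coordinate axis in a direction where neither vanishes, and we use the coordinates $\xi=t(1,u)$, with $t>0$ and $u\in\R^{d-1}$.

Let $\rho=k^{-1/q}$ if $q<\infty$, and let $\rho$ be a small constant otherwise. In both cases $k\rho\gtrsim\sqrt k$. Let $\phi(\xi)=\phi_1(t/\rho)\phi_2(u)$, where $\phi_1$ and $\phi_2$ are fixed nonzero smooth functions, supported in $[1,2]$ and in a small ball around~$0$. Define $\hat f=\phi\hat\lambda^k$. Lemma~\ref{lm:wiener} gives $\nW\phi\lesssim1$, so
\begin{equation}
\label{eq:holder}
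\|\lambda^k\|_1\gtrsim\|f\|_1\geq\|f\|_2^2/\|f\|_\infty.
\end{equation}

By Equation~(\ref{eq:roots}), $s_\pm=\re s_\pm\pm it\,h_\pm(t,u)$, where
\[
h_\pm(t,u)=\sqrt{1+|u|^2}+t^m\tilde\beta_\pm(t,u)
\]
and $\tilde\beta_\pm$ is real and analytic. If $m$ is even, then $\tilde\beta_\pm(0,0)\neq0$. The function $\re s_\pm$ is zero, or is $t^q$ times an analytic function. Hence, on the support of~$\phi$, the factor $e^{k\re s_\pm}$ is bounded below, and its derivatives in $(t/\rho,u)$ are bounded.

Each of the two terms of Equation~(\ref{eq:modes}), multiplied by~$\phi$, has squared $L^2$ norm of order $\rho^{d-2}$. Their scalar product is smaller by a factor $O(1/(k\rho))$, by one integration by parts in~$t$. Thus $\|f\|_2^2\asymp\rho^{d-2}$.

The coefficient $f_x$ is a sum of two integrals of the form
\[
\rho^{d-1}\iint e^{\pm ikt\,(h_\pm(t,u)-v_1-v'\cdot u)}\,a_\pm(t/\rho,u)\,du\,\frac{dt}\rho,\qquad(v_1,v')=\pm\frac xk,
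\]
where $a_\pm$ has fixed compact support and uniformly bounded derivatives. For small $t$ and~$u$, the Hessian of $h_\pm$ in $u$ is close to the identity. Fix a small $\eps>0$. We take the support of $\phi_2$ and the value of $\rho$ so small that $|\nabla_uh_\pm|\leq\eps$ on the support of~$\phi$.

If $|v'|\geq2\eps$, integration by parts in $u$ gives a bound $O((k\rho)^{-N})$ for every~$N$. Otherwise, $h_\pm-v'\cdot u$ has a unique critical point $u(t,v')$ near~$0$, which is nondegenerate. Its critical value is analytic and satisfies
\[
h_\pm^*(t,v')=h_\pm^*(0,v')+t^m\tilde\beta_\pm(0,u(0,v'))+O(t^{m+1}).
\]
By stationary phase with parameters~\cite[Section~1.1]{Sog}, the integral in $u$ equals
\[
(k\rho)^{-(d-1)/2}\,e^{\pm ikt\,(h_\pm^*(t,v')-v_1)}\,a_\pm^*(t/\rho),
\]
where $a_\pm^*$ and its derivative are bounded uniformly in $k$ and~$v'$. If $m$ is even, the second derivative of this phase with respect to $t/\rho$ has modulus of order $k\rho^{m+1}$. Van der Corput's lemma~\cite[Section~1.1]{Sog} then gives a further factor $(k\rho^{m+1})^{-1/2}$. If $m$ is odd, this factor equals~1 by Equation~(\ref{eq:parity}). In all cases,
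\[
\|f\|_\infty\lesssim\rho^{d-1}(k\rho)^{-(d-1)/2}(k\rho^{m+1})^{-1/2}=k^{-d/2}\rho^{(d-m-2)/2}.
\]
Equation~(\ref{eq:holder}) now gives $\|\lambda^k\|_1\gtrsim k^{d/2}\rho^{(d+m-2)/2}\asymp k^\gamma$.
\end{proof}

\subsection{Exact Order of the Amplification}

\begin{theorem}
\label{th:round}
Consider a strongly stable scheme of finite order~$m$, which has dissipation of order $q<\infty$ or is nondissipative ($q=\infty$), as defined in Section~\ref{sec:strong}. As $k\to\infty$,
\[
R_k\asymp k^{1+\max(1,\gamma)},\qquad\gamma=\frac d2-\frac{d+m-2}{2q}.
\]
In particular, $R_k=O(k^2)$ if and only if $d\leq2$, or $d=3$ and $m$ is odd.
\end{theorem}

\begin{proof}
We sum the bounds of Lemmas~\ref{lm:upper} and~\ref{lm:lower}. For $d\leq2$, we have $\gamma\leq1$. For $d\geq3$, Equation~(\ref{eq:parity}) gives $\gamma\geq1+\frac{(d-3)m}{2(m+1)}$, with equality exactly when $m$ is odd.
\end{proof}

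For example, the three-dimensional seven-point scheme with $\mathrm{CN}<1/\sqrt3$ has $R_k\asymp k^{5/2}$. A filter with $q=4$ lowers this to $k^{17/8}$. The same filter applied to a strongly stable fourth-order leapfrog scheme gives a third-order scheme with $R_k\asymp k^2$, although Theorem~\ref{th:barrier} shows that it is not positive.

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to Earlier Work}

The positive examples are not ours. They come from~\cite{AG,BCFMMW,CEP,SS}, and our contribution to the question of sign is the converse direction. Within Theorem~\ref{th:barrier}, the case $d\geq4$ is the expected one, because the continuous fundamental solution is then not a positive measure; see~\cite[Theorem~1.9]{SS} for a sharp form of this fact. For $d\leq3$, the continuous solution is positive, and the obstruction comes from the discretization. We know of no earlier result of this kind.

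Several ideas in the proofs are borrowed. The comparison of $|\varphi(\eta)|$ with $\varphi(\re\eta)$ in Lemma~\ref{lm:profile} is that of Marcinkiewicz's theorem on characteristic functions~\cite{Mar}. Here it is available only in a half-plane, which is why a cubic exponent survives. Airy fronts and caustics of lattice waves were studied by Schultz~\cite{Sch}. The competition between a conical point and smooth points of the dispersion surface, which underlies Lemma~\ref{lm:caustic}, appears in the asymptotics of~\cite{CEP,BP}. The expansion of a random walk in Chebyshev polynomials, used for Theorem~\ref{th:mesh}, is a second-kind analog of Carne's formula~\cite{Car}.

On the round-off side, Mezzarobba~\cite{Mez} recast the one-dimensional analysis of~\cite{BCFMMW} with generating series. For one-step schemes for the one-dimensional transport equation, the role of odd orders in maximum-norm stability is due to Thom\'ee~\cite{Tho}, and sharp growth rates are due to Hedstrom~\cite{Hed}. The book~\cite{BTW} presents that theory, including the first part of Lemma~\ref{lm:wiener} and the use of Equation~(\ref{eq:holder}). The exponent $d/2$ in the nondissipative case is the one that these methods predict. The additional difficulty in Theorem~\ref{th:round} is the conical double root at $\xi=0$, which produces the threshold at $d=3$.

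\subsection{Future Work}

We work on the whole space, without boundaries. Theorem~\ref{th:round} concerns the worst case, and the execution that attains it in Section~\ref{sec:local} uses a rough source. We do not know whether rounding to nearest can produce the growth $k^{5/2}$ from initial data alone.

Theorem~\ref{th:mesh} needs pointwise second-order consistency, which low-order finite elements on irregular meshes do not have. Their positivity in dimension three remains open, and so does the analog of Theorem~\ref{th:rigid} on unstructured planar meshes. We also do not classify the positive leapfrog schemes in dimension one.

For certification, the upper bounds are the useful part. Making the constants of Lemma~\ref{lm:upper} explicit for a given scheme would be the first step towards a mechanized proof.

\section{Conclusion}

We have determined how the sign property and the round-off bound of~\cite{BCFMMW} extend to higher orders and higher dimensions.
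\begin{itemize}
\item \emph{Order barrier}: a positive, consistent, zero-stable lattice scheme has order at most 2, 2, and 1 in dimensions 1, 2, and 3, apart from exact schemes in dimension~1. These orders are attained, and there is no such scheme in higher dimensions.
\item \emph{Rigidity}: in dimension at least two, the critical five-point scheme is the only positive leapfrog scheme with constant symmetric weights.
\item \emph{Unstructured meshes}: in dimension at least three, no explicit leapfrog scheme with bounded, second-order consistent stencils is positive.
\item \emph{Round-off error}: for strongly stable lattice schemes with a uniform order of dissipation, or with none, the worst-case amplification has exact order $k^{1+\max(1,\gamma)}$.
\end{itemize}
In this last class, stability always keeps the amplification polynomial. However, a certified three-dimensional solver without dissipation cannot inherit the quadratic bound from bounds on its local errors alone.

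\appendix

\section{Fundamental Solution as a Sum of Squares}
\label{sec:su2}

We prove that the first two schemes of Section~\ref{sec:examples} are positive. The argument is a form of the classical addition formula, in the spirit of Weinstein's proof of the Bieberbach conjecture~\cite{Wei} and of the squares of Krawtchouk polynomials in~\cite{CEP}.

Let $\Pi_k$ be the irreducible unitary representation of $\mathrm{SU}(2)$ of dimension $k+1$. Let $t(\varphi)=\operatorname{diag}(e^{i\varphi},e^{-i\varphi})$. In a suitable orthonormal basis, $\Pi_k(t(\varphi))$ is diagonal with entries $e^{ij\varphi}$, for $j\in\{-k,-k+2,\dots,k\}$. Every element of $\mathrm{SU}(2)$ is conjugate to some $t(\varphi)$, so $\tr\Pi_k(g)=U_k(\frac12\tr g)$ for all~$g$. Take
\[
g=\begin{pmatrix}\sqrt a&\sqrt{1-a}\\-\sqrt{1-a}&\sqrt a\end{pmatrix}.
\]
Then $\frac12\tr\big(t(\varphi)\,g\,t(\psi)\,g^{-1}\big)=a\cos(\varphi+\psi)+(1-a)\cos(\varphi-\psi)$. We set $\varphi+\psi=\xi\cdot u$ and $\varphi-\psi=\xi\cdot v$, and we compute the trace of the same product in~$\Pi_k$:
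\[
U_k\big(a\cos(\xi\cdot u)+(1-a)\cos(\xi\cdot v)\big)
=\sum_{j,l}\big|\Pi_k(g)_{jl}\big|^2\exp\Big(i\xi\cdot\Big(\frac{j+l}2u+\frac{j-l}2v\Big)\Big).
\]
All Fourier coefficients are nonnegative, so the critical five-point scheme is positive. The identity holds for any vectors $u$ and~$v$. With $d=1$, $u=1/\sqrt a$, and $v=0$, it gives the positivity of the scheme of~\cite{BCFMMW}.

\end{document}
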